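\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}_0}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\al}{\mathfrak{a}_l}
\newcommand{\au}{\mathfrak{a}_u}
\newcommand{\eps}{\varepsilon}
\newcommand{\vr}{\varrho}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}

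\title[Robust Failure of the Vanishing Discount Limit]{Robust Failure of the Vanishing Discount Limit in Non-Monotone Finite-State Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a finite-state mean field game with rates bounded away from zero and a Lasry--Lions monotone cost, the normalized discounted value converges to the constant of the ergodic master equation. We show that without monotonicity this fails on an open set of games, even though equilibria are unique. For every number of states $d\ge7$ and every $\eps>0$ we construct a nonempty open set of games, some with polynomial data, in which the equilibrium is unique for every discount, horizon and initial distribution, and the equilibrium feedback converges as the discount vanishes. Yet the normalized discounted value oscillates over a whole interval. It does so on an open set of initial distributions of relative volume greater than $1-\eps$, and of full volume for generic games in the set. The ergodic master equation has no classical solution. The finite-horizon average value does converge for almost every initial distribution. Its limit is an average over a chaotic attractor and differs from the value of the unique stationary equilibrium. On the open set of initial distributions above, the discounts at which the discounted value stays away from this limit are exponentially rare.
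\end{abstract}

\maketitle

\noindent{\bf Keywords:} Mean field games, ergodic master equation, vanishing discount, asymptotic value, hyperbolic attractors.

\noindent{\bf AMS Classification:} 91A16, 60J27, 37D20.

\tableofcontents

\section{Introduction}

This paper concerns the vanishing discount limit for mean field games (MFGs) on the state space $[d]:=\{1,\dots,d\}$. Let $U_r(x,\eta)$ be the equilibrium cost, at discount rate $r$, of a player who starts at $x$ in a population with distribution $\eta$. One expects $rU_r$ to converge, as $r\to0$, to the constant $\vr$ in the {\it ergodic master equation}
\begin{equation}\tag{ME}\label{ME}
\vr=H(x,U(\cdot,\eta))+D_\eta U(x,\eta)\cdot\sum_{y\in[d]}\eta_y\gamma^*(y,U(\cdot,\eta))+F(x,\eta).
\end{equation}
Here $H$ is the Hamiltonian, $\gamma^*$ is the optimal vector of transition rates, and $F$ is the mean field cost.

Cohen and Zell \cite{CZ} proved this convergence, and solved \eqref{ME} classically, under two structural hypotheses. The rates are bounded away from zero, so every player forgets its initial state. The cost $F$ is Lasry--Lions monotone, so equilibria are unique. It is natural to hope that uniqueness is all that is needed from monotonicity, or at least that the limit exists for generic games with unique equilibria.

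Our main result, Theorem \ref{thm}, refutes both hopes when $d\ge7$. There is a nonempty {\it open} set of non-monotone games, with rates bounded away from zero and with unique equilibria, in which $rU_r(x,\eta)$ has no limit for most $\eta$ and \eqref{ME} has no classical solution.

\subsection{Background}
MFGs originate in the work of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. The long-time behavior of finite-state games was studied by Gomes, Mohr and Souza \cite{GMS}. For monotone games on the torus, Cardaliaguet and Porretta \cite{CP} showed that the vanishing discount limit, the long-horizon limit and the stationary ergodic system all give the same constant. The analysis in \cite{CZ} builds on theirs.

Outside the monotone class, convergence results are known for mildly non-monotone or weak interactions \cite{CiP,CCDE} and near stable stationary equilibria \cite{CDB}. In potential games the long-run average of the optimal potential exists, although minimizers need not become stationary \cite{Mas,CM}. See \cite{Hof} for potential games at a fixed discount. Oscillating solutions of non-monotone systems were found by bifurcation in \cite{Cir}. These works do not decide whether the players' value has a limit when the equilibrium is unique.

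The corresponding question for stochastic games is classical. Bewley and Kohlberg \cite{BK} proved, by a semi-algebraic argument, that finite zero-sum games have an asymptotic value. Vigeral \cite{Vig} and Ziliotto \cite{Zil} gave counterexamples with compact action sets and with hidden states. For nonzero-sum games, Sorin \cite{Sor} separated discounted from undiscounted equilibrium payoffs, and Renault and Ziliotto \cite{RZ} gave a non-convergent example with hidden states that survives perturbations of the payoffs. All these examples use absorbing states. In ours, every strategy produces a uniformly ergodic chain, and the data can be polynomial. To our knowledge, no failure of the limit was known for such MFGs, even for a single game.

\subsection{Outline of the Paper and the Main Results}
The discount plays two roles in an MFG. It sets the length $1/r$ of the averaging window, and it is a parameter of the equilibrium dynamics of the population. If those dynamics are chaotic, a change of order $r$ in the parameter becomes visible after a time of order $\log(1/r)$. This is a negligible part of the window. By fine-tuning $r$ we can therefore send the population to any periodic orbit of the attractor, and $rU_r$ then reports the average cost on that orbit.

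To make this work we need chaotic dynamics and unique equilibria together, down to $r=0$. Proposition \ref{prop:dom} provides uniqueness under an open condition, which we call domination. It replaces the pairing of value and measure in the Lasry--Lions argument by another indefinite quadratic form. Proposition \ref{prop:chaos} describes the values of dominated games with a chaotic limit flow. Proposition \ref{prop:ex} constructs such a game. The construction combines a preference for crowds, which cancels the mixing of the population in three directions, with a small irreversibility in the rates, which yields domination.

Several ingredients are borrowed. Quadratic cone conditions come from invariant manifold theory \cite{Smi,MPS}. Other substitutes for monotonicity in MFGs appear in \cite{MZ,GM}. Recovering a cost from a prescribed policy is the method of Boldrin and Montrucchio \cite{BM} in optimal growth, where it relies on heavy discounting. We use Plykin's attractor \cite{Ply}, inserted in a flow in the manner of \cite{NRT}. Comparing parameter derivatives with phase derivatives is a standard device in dynamics, see \cite{BC}, and our large deviation bound follows the method of \cite{You}.

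\subsection{Organization of the Paper}
Section \ref{sec:model} states the model and the results. Section \ref{sec:prelim} contains two lemmas. Sections \ref{sec:dom}, \ref{sec:chaos} and \ref{sec:ex} prove the three propositions, and Section \ref{sec:thm} proves the theorem.

\subsection{Notation and Basic Definitions}
Let $\calP$ be the simplex of probability vectors on $[d]$, and let $\vol$ be its normalized Lebesgue measure. Put $\calM:=\{m\in\R^d:\sum_xm_x=0\}$. For $u\in\R^d$ set
\[
\langle u\rangle:=\frac1d\sum_xu_x,\qquad \Pi u:=u-\langle u\rangle\vec1,\qquad \osc u:=\max_xu_x-\min_xu_x .
\]
Derivatives on $\calP$ are taken along $\calM$ and are continuous up to the boundary. For a function $Y$ on $\R_+$ write $\|Y\|_\lambda^2:=\int_0^\infty e^{-2\lambda t}|Y(t)|^2dt$. The letters $c,C$ denote positive constants that may vary between occurrences.

\section{The model and the main results}\label{sec:model}

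\subsection{Description of the MFGs}
Fix $0<\al<\au$. A player in state $x$ chooses a rate vector from
\[
\A_x:=\{a\in\calM:\ a_y\in[\al,\au]\text{ for all }y\ne x\}.
\]
Given the population flow $\mu$, the player pays $f(x,a)+F(x,\mu(t))$ per unit time. The total cost is either discounted at a rate $r>0$ over $\R_+$, or undiscounted over $[0,T]$ with no terminal cost. The flow $\mu$ is an equilibrium from $\eta$ if it is the law of an optimally controlled player with initial law $\eta$.

Let $\calG$ be the set of games $(f,F)$ such that each $f(x,\cdot)\in C^3(\A_x)$ has a positive definite Hessian and each $F(x,\cdot)\in C^2(\calP)$. We give $\calG$ the $C^3\times C^2$ topology. Define
\[
H(x,u):=\min_{a\in\A_x}\{f(x,a)+a\cdot u\},\qquad \Gamma(\eta,u):=\sum_x\eta_x\gamma^*(x,u),
\]
where $\gamma^*(x,u)=D_uH(x,u)$ is the minimizer. These functions are Lipschitz, and they depend on $u$ only through $\Pi u$.

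\subsection{Assumptions}
For $(\eta,v)\in\calP\times\calM$ set
\[
Z(\eta,v):=\big(\Gamma(\eta,v),\,-\Pi[H(\cdot,v)+F(\cdot,\eta)]\big),\qquad \Theta:=\max_{\eta\in\calP}\osc[H(\cdot,0)+F(\cdot,\eta)].
\]

\begin{definition}
A game in $\calG$ is {\it dominated} if the following two conditions hold.
\begin{itemize}
\item[($D_1$)] There is $\kappa>\Theta/(2\al)$ such that $\gamma^*(x,v)$ lies in the relative interior of $\A_x$ for all $x$ and all $v\in\calK:=\{v\in\calM:\osc v\le\kappa\}$.
\item[($D_2$)] There are $\lambda,c_Q>0$ and a quadratic form $Q$ on $\calM\times\calM$ such that $Q(m,0)<0<Q(0,v)$ for $m,v\ne0$, and
\[
\nabla Q(Y)\cdot DZ(X)Y\ge2\lambda'Q(Y)+c_Q|Y|^2
\]
for all $X\in\calP\times\calK$, $Y\in\calM\times\calM$ and $\lambda'\in\{\lambda,3\lambda\}$.
\end{itemize}
\end{definition}

Under ($D_1$), the implicit function theorem shows that $H$ is $C^3$ and uniformly concave on $\calK$. It also shows that $Z$ is $C^2$ on $\calP\times\calK$ and depends continuously on the game in the $C^1$ norm. Hence domination is an open condition, and nearby games share $\kappa$, $Q$, $\lambda$ and a constant $c_Q$. By Lemma \ref{lem:bound}, $H$ is evaluated only on $\calK$ along equilibria. Dominated games thus satisfy the assumptions of \cite{CZ} other than monotonicity, with the conditions on $H$ read on $\calK$.

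\begin{remark}
Suppose that ($D_1$) holds and that $F$ is strongly monotone. The derivative of $-m\cdot v$ along $DZ$ is $m\cdot DF\,m-\sum_x\eta_x\,v\cdot D^2H(x,\cdot)v$, which is positive definite. So ($D_2$) holds with $Q=-m\cdot v+\sigma(|v|^2-|m|^2)$ and small $\sigma,\lambda>0$.
\end{remark}

\subsection{The MFG Systems}
The verification argument in the proof of \cite[Proposition 2.2(iv)]{CZ} does not use monotonicity. It identifies discounted equilibria with the bounded solutions of
\begin{equation}\tag{MFG$_r$}\label{MFGr}
-\dot u_x=-ru_x+H(x,u)+F(x,\mu),\qquad \dot\mu=\Gamma(\mu,u),\qquad\mu(0)=\eta.
\end{equation}
The finite-horizon system (MFG$^T$) consists of the same equations on $[0,T]$, with $r=0$ and $u(T)=0$. When the solutions are unique, we denote $u_x(0)$ by $U_r(x,\eta)$ and $U^T(x,\eta)$, respectively. The stationary ergodic system, for $(\bar\vr,\bar u,\bar\mu)\in\R\times\calM\times\calP$, is
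\begin{equation}\tag{MFG$_0$}\label{MFG0}
\bar\vr=H(x,\bar u)+F(x,\bar\mu)\quad(x\in[d]),\qquad\Gamma(\bar\mu,\bar u)=0.
\end{equation}
With $v=\Pi u$, the pair $X=(\mu,v)$ obeys the {\it reduced system}
\begin{equation}\label{red}
\dot X=Z(X)+r(0,v),\qquad\mu(0)=\eta,
\end{equation}
which we also consider at $r=0$.

\begin{proposition}[Dominated Games]\label{prop:dom}
For a dominated game there are $r_0,C>0$ such that the following holds.
\begin{enumerate}[(i)]
\item For all $r\ge0$ and $\eta\in\calP$, \eqref{red} has exactly one bounded solution. The systems \eqref{MFGr} and {\rm(MFG$^T$)} are uniquely solvable for all $r,T>0$ and all $\eta$.
\item Write $V_r(\eta):=v(0)$ and $b_r(\eta):=\Gamma(\eta,V_r(\eta))$. Then $\mu(t)=\phi^r_t\eta$, where $\phi^r$ is the flow of $b_r$. The maps $(r,\eta)\mapsto V_r(\eta),b_r(\eta)$ are $C^2$ on $[0,r_0]\times\calP$. They depend continuously on the game in the $C^1$ norm.
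\item With $\ell(\eta):=\langle H(\cdot,V_0(\eta))+F(\cdot,\eta)\rangle$, we have for $0<r\le r_0$ and $T>0$
\[
\Big|rU_r(x,\eta)-\int_0^\infty re^{-rt}\ell(\phi^r_t\eta)\,dt\Big|\le Cr,\qquad\Big|U^T(x,\eta)-\int_0^T\ell(\phi^0_t\eta)\,dt\Big|\le C.
\]
\item The $C^1$ solutions of \eqref{ME} are exactly the pairs $(\vr,V_0+W\vec1)$ with $W\in C^1(\calP)$ and $b_0\cdot\nabla W=\vr-\ell$.
\item Let $h:=\partial_rb_r|_{r=0}$, and put $f^\xi(x,a):=f(x,a)-a\cdot\xi$ for small $\xi\in\calM$. Passing to the game $(f^\xi,F)$ leaves $b_0$ unchanged and replaces $h(\eta)$ by $h(\eta)+R(\eta)\xi$. The linear map $R(\eta):\calM\to\calM$ is jointly continuous in $\eta$ and the game.
\end{enumerate}
\end{proposition}

\subsection{The Vanishing Discount Limit}
We call an inward pointing $C^1$ vector field on $\calP$ {\it of Plykin type} if its chain recurrent set is hyperbolic and consists of:
\begin{itemize}
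\item one zero and finitely many periodic orbits, none of them attracting;
\item a transitive attractor $\Lambda$ with a one-dimensional unstable bundle.
\end{itemize}
Suppose that $b_0$ is of this type. Let $\vr_-$ and $\vr_+$ be the minimum and the maximum of $\int\ell\,d\nu$ over invariant probability measures $\nu$ on $\Lambda$. Let $\vr_*:=\int\ell\,d\nu_*$, where $\nu_*$ is the Sinai--Ruelle--Bowen measure recalled in Section \ref{sec:facts}.

\begin{proposition}[Chaotic Games]\label{prop:chaos}
To each dominated game with $b_0$ of Plykin type one can assign an open set $\calD\subset\calP$ so that the following holds for every $x\in[d]$.
\begin{enumerate}[(i)]
\item For $\eta\in\calD$, the set of limit points of $rU_r(x,\eta)$ as $r\to0$ is $[\vr_-,\vr_+]$.
\item For almost every $\eta\in\calP$, $U^T(x,\eta)/T\to\vr_*$ as $T\to\infty$.
\item For $\eta\in\calD$ and $\eps'>0$ there is $c>0$ such that, for all small $s>0$,
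\begin{equation}\label{rare}
\Leb\{r\in(0,s):|rU_r(x,\eta)-\vr_*|>\eps'\}\le e^{-c/s}.
\end{equation}
\item The set of triples $(f,F,\eta)$ with $\eta\in\calD$ is open in $\calG\times\calP$. If $R(\eta)$ is invertible for all $\eta$, then for almost every small $\xi$ the game $(f^\xi,F)$ has $\vol(\calD)=1$.
\end{enumerate}
\end{proposition}

\begin{proposition}[An Example]\label{prop:ex}
For all $d\ge7$ and $0<\al<\au$ there is a dominated game, with $f$ quadratic and $F$ smooth and non-monotone, such that $b_0$ is of Plykin type and $R(\eta)$ is invertible for all $\eta$.
\end{proposition}

\begin{theorem}[Robust Failure of the Limit]\label{thm}
Let $d\ge7$, $0<\al<\au$ and $\eps\in(0,1)$. There is a nonempty open set $\calU\subset\calG$ of dominated games, containing games with quadratic $f$ and polynomial $F$, with the following properties. Each game in $\calU$ has a unique equilibrium for every discount, horizon and initial distribution. Each also has numbers $\vr_-\le\vr_*\le\vr_+$, with $\vr_-<0$ and $\vr_+>1$, and an open set $\calD\subset\calP$ with $\vol(\calD)>1-\eps$, such that:
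\begin{enumerate}[(i)]
\item For all $x$ and all $\eta\in\calD$, the set of limit points of $rU_r(x,\eta)$ as $r\to0$ is $[\vr_-,\vr_+]$.
\item For all $x$ and almost every $\eta$, $U^T(x,\eta)/T\to\vr_*$. For $\eta\in\calD$, the estimate \eqref{rare} holds.
\item The system \eqref{MFG0} has exactly one solution, and its value satisfies $\bar\vr>\vr_++1$.
\item The master equation \eqref{ME} has no $C^1$ solution.
\end{enumerate}
Moreover, $\vol(\calD)=1$ for all games in a dense $G_\delta$ subset of $\calU$.
\end{theorem}

The three usual definitions of the ergodic value therefore come apart. For almost every $\eta\in\calD$, the finite-horizon averages converge and the discounted averages do not. Neither approaches the stationary value. This happens although the equilibrium feedback $\gamma^*(x,V_r(\eta))$ is $C^2$ up to $r=0$. We do not claim that $d=7$ is minimal, or that the mean $\langle U_r(\cdot,\eta)\rangle$ is differentiable in $\eta$.

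\section{Preliminary Lemmas}\label{sec:prelim}

The game is dominated throughout this section and the next two.

\begin{lemma}[Solution bound]\label{lem:bound}
Let $r\ge0$. Let $(\mu,v)$ solve \eqref{red}, either on $\R_+$ with $v$ bounded, or on $[0,T]$ with $v(T)=0$. Then $\osc v(t)\le\Theta/(2\al)<\kappa$ for all $t$.
\end{lemma}

\begin{proof}
Let $v_x$ be a largest and $v_y$ a smallest coordinate of $v$. All rates are at least $\al$, so $a\cdot v\le-\al\osc v$ on $\A_x$ and $a\cdot v\ge\al\osc v$ on $\A_y$. Therefore
\[
H(x,v)\le H(x,0)-\al\osc v,\qquad H(y,v)\ge H(y,0)+\al\osc v.
\]
It follows that $\frac d{dt}\osc v\ge2\al\osc v-\Theta$ almost everywhere. If $\osc v$ ever exceeded $\Theta/(2\al)$, the excess would grow exponentially from then on. Both hypotheses exclude this.
\end{proof}

\begin{lemma}[Linearized duality]\label{lem:lin}
Let $M(t)$ be measurable, with values in the convex hull of $DZ(\calP\times\calK)$. Let $Y=(m,v)$ solve
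\begin{equation}\label{lin}
\dot Y=M(t)Y+r(0,v)+B(t).
\end{equation}
\begin{enumerate}[(a)]
\item If $B=0$ and $r\ge0$, then $\frac d{dt}\big(e^{-(2\lambda+r)t}Q(Y)\big)\ge c_Qe^{-(2\lambda+r)t}|Y|^2$.
\item There are $r_0,C>0$, depending only on $Q,\lambda,c_Q$ and $\sup|DZ|$, with the following property. If $0\le r\le r_0$, $\lambda'\in\{\lambda,3\lambda\}$ and $\|Y\|_{\lambda'}<\infty$, then
\[
\|Y\|_{\lambda'}+\sup_{t\ge0}e^{-\lambda't}|Y(t)|\le C\big(|m(0)|+\|B\|_{\lambda'}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in ($D_2$) is preserved by convex combinations, so it holds for $M(t)$. The sign conditions on $Q$ give
\[
\nabla Q(m,v)\cdot(0,v)=Q(m,v)+Q(0,v)-Q(m,0)\ge Q(m,v).
\]
This proves (a).

For (b), choose $r_0$ with $r_0|Q(Y)|\le c_Q|Y|^2/2$. By Young's inequality,
\[
\frac d{dt}\big(e^{-2\lambda't}Q(Y)\big)\ge e^{-2\lambda't}\Big(\frac{c_Q}4|Y|^2-C|B|^2\Big).
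\]
Integrate up to times $t_n\to\infty$ at which $e^{-\lambda't_n}|Y(t_n)|\to0$. Since $Q(m,v)\ge c|v|^2-C|m|^2$, we obtain
\[
|Y(0)|^2+\|Y\|^2_{\lambda'}\le C\big(|m(0)|^2+\|B\|_{\lambda'}^2\big).
\]
The pointwise bound follows by integrating $\frac d{dt}(e^{-2\lambda't}|Y|^2)\le Ce^{-2\lambda't}(|Y|^2+|B|^2)$.
\end{proof}

The set $\calP\times\calK$ is convex. So the difference of two solutions as in Lemma \ref{lem:bound} satisfies an equation of the form \eqref{lin}, where $M(t)$ is the average of $DZ$ over a segment.

\section{Proof of Proposition \ref{prop:dom}}\label{sec:dom}

\subsection{Proof of (i)}
{\bf Existence.} Fix $r\ge0$ and $T$. Given a path $\mu$, solve the equation for $v$ backward from $v(T)=0$, and then solve the forward equation from $\eta$. This defines a continuous map of a compact convex set of uniformly Lipschitz paths into itself. Schauder's theorem gives a solution of \eqref{red} on $[0,T]$. Letting $T\to\infty$, Lemma \ref{lem:bound} and the Arzel\`a--Ascoli theorem give a bounded solution on $\R_+$.

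{\bf Uniqueness.} The difference $Y$ of two solutions has $m(0)=0$, so $Q(Y(0))\ge0$. On $\R_+$ we have $e^{-(2\lambda+r)t}Q(Y(t))\to0$. On $[0,T]$ we have $Q(Y(T))\le0$. In both cases Lemma \ref{lem:lin}(a) gives $Y=0$.

Finally, $u$ is determined by $v=\Pi u$ and
\begin{equation}\label{mean}
\langle u(t)\rangle=\int_t^\infty e^{-r(s-t)}\langle H(\cdot,v(s))+F(\cdot,\mu(s))\rangle\,ds.
\end{equation}
For (MFG$^T$), the same formula holds with $r=0$ and upper limit $T$.

\subsection{Proof of (ii)}
Uniqueness gives $v(t)=V_r(\mu(t))$, so $\mu(t)=\phi^r_t\eta$. Let $X_\theta$ be the bounded solution with parameter $\theta=(r,\eta)\in[0,r_0]\times\calP$. The difference $X_{\theta'}-X_\theta$ solves \eqref{lin} with $B=(r'-r)(0,v_{\theta'})$. Lemma \ref{lem:lin}(b) with weight $\lambda$ gives
\begin{equation}\label{lip}
|X_{\theta'}(t)-X_\theta(t)|\le Ce^{\lambda t}|\theta'-\theta|.
\end{equation}
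All further applications of the lemma use the weight $3\lambda$, for which $\|e^{2\lambda\cdot}\|_{3\lambda}<\infty$.

Fix an admissible direction $(\hat r,\hat\eta)$. By \eqref{lip} and Taylor's formula, the difference quotient of step $k$ solves \eqref{lin} with
\[
M=DZ(X_\theta),\qquad m(0)=\hat\eta,\qquad B=\hat r(0,v_\theta)+O(ke^{2\lambda t}).
\]
The quotients are therefore Cauchy as $k\to0$. Their limit $Y_\theta$ is the unique solution of finite norm with forcing $\hat r(0,v_\theta)$ and $m(0)=\hat\eta$. It is linear in the direction, and $|Y_\theta(t)|\le Ce^{\lambda t}$.

Next, $Y_{\theta'}-Y_\theta$ solves \eqref{lin} with $M=DZ(X_\theta)$, $m(0)=0$ and a forcing of size $O(|\theta'-\theta|e^{2\lambda t})$. So $V$ is $C^1$. Take $\theta'=\theta+k\hat\theta$ and divide by $k$. The forcing converges pointwise because $Z\in C^2$, and then in $\|\cdot\|_{3\lambda}$ by dominated convergence. Thus second derivatives exist. They solve \eqref{lin} with a forcing that is $O(e^{2\lambda t})$, and both the forcing and $M$ are pointwise continuous in $\theta$. One more application of the lemma and of dominated convergence shows that they are continuous.

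For a nearby game with field $\tilde Z$, put $\Delta:=\|\tilde Z-Z\|_{C^1}$. The proof of \eqref{lip} gives $|\tilde X_\theta(t)-X_\theta(t)|\le C\Delta e^{\lambda t}$. Then $\tilde Y_\theta-Y_\theta$ has a forcing of size $O(\Delta e^{2\lambda t})$. Hence $\|\tilde V-V\|_{C^1}\le C\Delta$. The assertions about $b_r$ follow.

\subsection{Proof of (iii)}
The first estimate follows from \eqref{mean}, the boundedness of $V_r$, and $|V_r-V_0|\le Cr$.

For the second, let $Y$ be the difference between the reduced solution of (MFG$^T$) and $X_{(0,\eta)}$. Then $Q(Y(0))\ge0$ and $|Y|\le C$. Lemma \ref{lem:lin}(a) gives $\int_0^Te^{2\lambda(T-t)}|Y|^2dt\le C$. By Cauchy--Schwarz, $\int_0^T|Y|\,dt\le C$. Now apply the finite-horizon form of \eqref{mean}.

\subsection{Proof of (iv)}
Let $(\vr,U)$ solve \eqref{ME}. Solve $\dot\mu=\Gamma(\mu,U(\cdot,\mu))$ from $\eta$, and put $u(t):=U(\cdot,\mu(t))$. Then $\dot u_x=\vr-H(x,u)-F(x,\mu)$. So $(\mu,\Pi u)$ is a bounded solution of \eqref{red} with $r=0$, and $\Pi U=V_0$. Averaging \eqref{ME} over $x$ gives the equation for $W:=\langle U\rangle$. The converse follows from the identity $DV_0\,b_0=-\Pi[H(\cdot,V_0)+F]$, which is the second component of \eqref{red}.

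\subsection{Proof of (v)}
The reduced field of $(f^\xi,F)$ is $Z(\eta,v-\xi)$. Its bounded solution at $r=0$ is therefore $X_{(0,\eta)}+(0,\xi)$. So $b_0$ and the matrix $M(t)=DZ(X_{(0,\eta)}(t))$ are unchanged.

By the proof of (ii), the $r$-derivative of the solution changes by the unique solution $(m^\xi,v^\xi)$ of finite $3\lambda$-norm of
\begin{equation}\label{xi}
\dot Y=M(t)Y+(0,\xi),\qquad m(0)=0.
\end{equation}
This solution is linear in $\xi$, and
\begin{equation}\label{R}
R(\eta)\xi=D_v\Gamma(\eta,V_0(\eta))\,v^\xi(0).
\end{equation}
Since $R\xi$ is the difference of the fields $h$ of two dominated games, its continuity follows from (ii).\qed

\section{Proof of Proposition \ref{prop:chaos}}\label{sec:chaos}

\subsection{Preliminary Results: Hyperbolic Attractors}\label{sec:facts}
Write $\phi_t:=\phi^0_t$. Let $\calB$ be the set of interior points of $\calP$ whose orbits converge to $\Lambda$. It is open. It has full volume, because the remaining interior points lie on finitely many stable manifolds of positive codimension.

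We use the following classical facts. For (H1)--(H3) see \cite{KH,FH}, together with \cite{PS} for the stability of the recurrent set and \cite{Sig} for periodic measures. Fact (H4) is from \cite{BR} and uses $b_0\in C^2$.
\begin{itemize}
\item[(H1)] All fields $C^1$-close to $b_0$ are of Plykin type. There is a compact neighborhood $N\subset\calB$ of $\Lambda$ that is forward invariant for all of them, and the maximal invariant set in $N$ is their attractor. The flows on these attractors are orbit equivalent through homeomorphisms and time changes close to the identity. Consequently, for $\varphi\in C(N)$, the pressure $\sup_\nu\{\mathrm{ent}(\nu)+\int\varphi\,d\nu\}$ is continuous in the field. Here $\nu$ ranges over invariant probability measures on $N$, and $\mathrm{ent}(\nu)$ is the entropy of the time-one map.

\item[(H2)] The weak stable manifolds foliate $\calB$ by $C^1$ hypersurfaces. Their tangent hyperplanes $E(p)$ are invariant and depend continuously on $p$ and on the field. Let $[e]=[e]_p$ be the distance from a vector $e$ based at $p$ to $E(p)$. Then for $t\ge0$, locally uniformly in $p$ and the field,
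\[
|D\phi_t(p)e|\le C|e|\quad(e\in E(p)),\qquad[D\phi_t(p)e]\ge ce^{ct}[e]\quad(e\in\calM).
\]

\item[(H3)] Measures on periodic orbits are dense among the invariant probability measures on $\Lambda$. The stable manifold of each periodic orbit $O\subset\Lambda$ is a dense leaf of the foliation. The orbit $O$ and compact pieces of its stable manifold vary $C^1$-continuously with the field, and such pieces are attracted to the orbit uniformly.

\item[(H4)] There is an invariant probability measure $\nu_*$ on $\Lambda$ such that, for almost every $p\in\calB$, the time averages of continuous functions along the orbit of $p$ converge to their $\nu_*$-integrals. The entropy of an invariant measure on $\Lambda$ is upper semicontinuous and is at most its mean unstable exponent. Equality holds only for $\nu_*$.
\end{itemize}

Let $n(p)$ be a unit normal to $E(p)$, and put $\psi(p):=n(p)\cdot Db_0(p)n(p)$. For $\eta\in\calB$ let
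\[
\dot\omega=-Db_0(\phi_t\eta)^\top\omega,\qquad\omega(0)=n(\eta).
\]
The product $\omega(t)\cdot D\phi_t(\eta)e$ is constant in time. Hence $\omega(t)$ is normal to $E(\phi_t\eta)$, and
\begin{equation}\label{omega}
[D\phi_t(\eta)e]=\frac{[e]}{|\omega(t)|},\qquad|\omega(t)|=\exp\Big(-\int_0^t\psi(\phi_s\eta)\,ds\Big)\le Ce^{-ct}.
\end{equation}
In particular, $\int\psi\,d\nu$ is the mean unstable exponent of $\nu$. Define, up to the sign of $n(\eta)$,
\begin{equation}\label{Sigma}
\Sigma(\eta):=\int_0^\infty\omega(t)\cdot h(\phi_t\eta)\,dt,\qquad\calD:=\{\eta\in\calB:\Sigma(\eta)\ne0\}.
\end{equation}
By (H2) and Proposition \ref{prop:dom}(ii), $|\Sigma|$ is jointly continuous in $\eta$ and the game. This proves the openness assertions in the proposition.

The next lemma shows that, from a point of $\calD$, the curve traced by varying the discount is stretched across the stable foliation.

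\begin{lemma}\label{lem:cone}
There are $\tau>0$ and $L,C\ge1$ with the following property. For $\eta\in\calD$ and $\vartheta\in(0,1/2]$ there are $t_0,r_1>0$ such that the curves
\[
p_k(r):=\phi^r_{t_k}\eta,\qquad t_k:=t_0+k\tau,\qquad r\in[0,r_1],\quad k\ge0,
\]
lie in $N$ and satisfy
\[
1\le|p_k'|\le L[p_k'],\qquad|p_{k+1}'|\le C|p_k'|,\qquad[p_{k+1}']\ge(1-\vartheta)\Psi(p_k)[p_k']\ge4[p_k'].
\]
Here $\Psi(p):=\exp\int_0^\tau\psi(\phi_tp)\,dt$.
\end{lemma}

\begin{proof}
Let $C_1$ bound $D\phi_t$ on $E(p)$ for all $p\in N$ and $t\ge0$. Choose $\tau$ so that $\Psi\ge8(C_1+1)$ on $N$. Let $C_2$ bound $|D\phi_\tau|$ on $N$, let $C_3\ge1$ bound $|\partial_r\phi^r_\tau|$, and put $L:=C_2+1$. Choose $t_0$ with $\phi_{t_0}\eta$ in the interior of $N$.

We have $p_{k+1}'=D\phi^r_\tau(p_k)p_k'+\partial_r\phi^r_\tau(p_k)$. Split $p_k'$ into its components along $E(p_k)$ and normal to it. By \eqref{omega} and the uniform continuity of $E$ and $D\phi^r_\tau$, for all small $r$ and all $k$,
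\begin{align*}
[p_{k+1}']&\ge\Psi(p_k)[p_k']-\epsilon(r)|p_k'|-C_3,\\
|p_{k+1}'|&\le(C_1+\epsilon(r))|p_k'|+C_2[p_k']+C_3,
\end{align*}
where $\epsilon(r)\to\epsilon(0)=0$. Suppose that $L\epsilon(r)\le\vartheta$ and that
\begin{equation}\label{Pk}
|p_k'|<L[p_k'],\qquad\vartheta[p_k']>C_3.
\end{equation}
Then
\[
[p_{k+1}']\ge(1-\vartheta)\Psi(p_k)[p_k']\ge4(C_1+1)[p_k'],\qquad|p_{k+1}'|\le(C_1+1)L[p_k'].
\]
Thus \eqref{Pk} propagates to all later indices and implies the stated inequalities.

It remains to obtain \eqref{Pk} for one index. At $r=0$, the vector $\zeta(t):=\partial_r\phi^r_t\eta$ solves $\dot\zeta=Db_0\,\zeta+h$ with $\zeta(0)=0$. So $\omega(t)\cdot\zeta(t)\to\Sigma(\eta)\ne0$, and \eqref{omega} gives $[p_k'(0)]\to\infty$. For large $k$, the ratios $\alpha_k:=|p_k'(0)|/[p_k'(0)]$ then satisfy $\alpha_{k+1}\le(\alpha_k+L)/4$. Hence \eqref{Pk} holds at $r=0$ for some $k$. By continuity it holds for that $k$ and all small $r$. Replace $t_0$ by $t_k$.
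\end{proof}

Call a $C^1$ arc in $N$ {\it steep} if its tangent satisfies $0<|e|\le L[e]$. Fix $\delta_0>0$ such that every ball of radius $4\delta_0$ centered in $N$ lies in $\calB$, and the suitably oriented normal $n$ varies on it by less than $1/(10L)$. Consider such a ball with center $p$, and measure height in the direction $n(p)$. Then:
\begin{itemize}
\item[(S1)] along a steep arc in the ball, height is monotone and changes by at least $1/(2L)$ per unit length;
\item[(S2)] stable leaves in the ball are locally graphs over $E(p)$ with slope at most $1/(8L)$.
\end{itemize}

\subsection{Proof of (i)}
Let $\nu_r:=\int_0^\infty re^{-rt}\delta_{\phi^r_t\eta}\,dt$. By Proposition \ref{prop:dom}(iii), $rU_r(x,\eta)=\int\ell\,d\nu_r+O(r)$. For $\varphi\in C^1(\calP)$,
\[
\int b_r\cdot\nabla\varphi\,d\nu_r=r\Big(\int\varphi\,d\nu_r-\varphi(\eta)\Big)\to0 .
\]
So every limit point of $\nu_r$ is invariant under $\phi$. It is supported in $N$, and therefore in $\Lambda$. Hence all limit points of $rU_r(x,\eta)$ lie in $[\vr_-,\vr_+]$.

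For the converse, fix a periodic orbit $O\subset\Lambda$. By (H3), it is enough to show that its invariant probability measure is a limit point of $\nu_r$. Apply Lemma \ref{lem:cone} with $\vartheta=1/2$, and for small $s>0$ put $k(s):=\lceil\log(1/s)\rceil$. The images of $[s,2s]$ and $[2s,3s]$ under $p_{k(s)}$ have length at least $4^{k(s)}s/L$, which tends to infinity. Choose $s_j\to0$ such that $p_{k(s_j)}(2s_j)$ converges to some $p\in N$.

Let $I_j\subset[s_j,3s_j]$ parametrize the arc that extends by length $\delta_0$ on each side of $p_{k(s_j)}(2s_j)$. Take $p$ as the origin. By (S1), the heights of the two endpoints have opposite signs and absolute value at least $\delta_0/(2L)-o(1)$.

The stable manifold of $O$ passes arbitrarily close to $p$. By (S2), it contains a graph over the ball of radius $2\delta_0$ in $E(p)$ whose height is less than $\delta_0/(3L)$ in absolute value. Let $O_r$ be the continuation of $O$ for the field $b_r$. By (H3), for small $r$ the stable manifold of $O_r$ contains a graph $G_r$ over the ball of radius $3\delta_0/2$. It obeys the same height bound and is continuous in $r$.

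For large $j$, the height of $p_{k(s_j)}(r)$ above $G_r$ is thus a continuous function of $r\in I_j$ that changes sign. So $p_{k(s_j)}(r^{(j)})\in G_{r^{(j)}}$ for some $r^{(j)}\in I_j$. Given any neighborhood of $O$, the corresponding orbits stay in it after time $t_{k(s_j)}+C$, for all large $j$. Since $r^{(j)}t_{k(s_j)}\to0$, every limit point of $\nu_{r^{(j)}}$ is supported on $O$. Being invariant, it is the periodic measure.

\subsection{Proof of (ii)}
This follows from Proposition \ref{prop:dom}(iii), (H4) and $\vol(\calB)=1$.

\subsection{Proof of (iii)}
Fix $\eps_1>0$. For $\sigma>0$ set
\[
\varphi_\pm:=-\psi+\sigma\big(\pm(\ell-\vr_*)-\eps_1\big).
\]
By (H4), $\mathrm{ent}(\nu)-\int\psi\,d\nu$ is nonpositive. It is bounded away from zero on the compact set of invariant measures with $|\int\ell\,d\nu-\vr_*|\ge\eps_1/2$. So for small $\sigma$, both functions $\varphi_\pm$ have negative pressure for $b_0$. By (H1), there is $\gamma>0$ such that their pressures for $b_r$ are below $-5\gamma$ for all small $r$.

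Apply Lemma \ref{lem:cone} with $1-\vartheta\ge e^{-\gamma\tau}$. Decrease $r_1$ so that the pressure bound holds on $[0,r_1]$, and so that
\begin{equation}\label{Psi}
\log\Psi(p)\ge\int_0^\tau\psi(\phi^r_tp)\,dt-\gamma\tau,\qquad p\in N,\ r\le r_1 .
\end{equation}
Consider the map $(r,p)\mapsto(r,\phi^r_\tau p)$ on $[0,r_1]\times N$. Each of its ergodic measures lives on a single slice. Apply the variational principle \cite[Chapter 9]{Wal} to this map. For each $\delta>0$ and all large $k$, it gives
\begin{equation}\label{sum}
\sum_{r\in\mathcal E}\exp\int_{t_0}^{t_k}\varphi_\pm(\phi^r_t\eta)\,dt\le e^{-4\gamma k\tau}
\end{equation}
for every $(k,\delta)$-separated set $\mathcal E\subset[0,r_1]$. Here $r$ and $r'$ are {\it not} separated if $|r-r'|\le\delta$ and $|p_i(r)-p_i(r')|\le\delta$ for all $i<k$.

{\bf Size of a cluster.} Suppose that $r$ and $r'$ are not separated, and let $\delta$ be small. Their arc on $p_0$ has length at most $C\delta$. By (S1), a steep arc of length at most $\delta_0$ is no longer than $2L$ times the distance between its endpoints. One step multiplies length by at most $C$. By induction, the arc on $p_i$ has length at most $2L\delta$ for every $i<k$.

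Fix $\delta$ so small that $\log\Psi$ varies by at most $\gamma\tau$ on such arcs. Use Lemma \ref{lem:cone} and \eqref{Psi} to bound the length of the last arc from below. This gives
\begin{equation}\label{cluster}
|r-r'|\le C\exp\Big(3\gamma k\tau-\int_{t_0}^{t_k}\psi(\phi^r_t\eta)\,dt\Big).
\end{equation}

{\bf Conclusion.} Let $\mathcal R^\pm_k$ be the set of $r\in[0,r_1]$ with $\pm\int_{t_0}^{t_k}(\ell(\phi^r_t\eta)-\vr_*)\,dt\ge\eps_1k\tau$. For these $r$, the integral of $\varphi_\pm$ in \eqref{sum} is at least the integral of $-\psi$. Take a maximal separated subset of $\mathcal R_k^\pm$. Then \eqref{sum} and \eqref{cluster} give $\Leb(\mathcal R^\pm_k)\le Ce^{-\gamma k\tau}$.

The union of these sets over $k\ge\eps_1/(s\tau)$ has measure at most $Ce^{-\gamma\eps_1/s}$. Let $r<s\le r_1$ lie outside this union, and put $S(t):=\int_0^t(\ell(\phi^r_{t'}\eta)-\vr_*)\,dt'$. Then
\[
|S(t)|\le\eps_1t+2\|\ell\|_\infty\eps_1/s+C\qquad\text{for all }t\ge0.
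\]
Integration by parts and Proposition \ref{prop:dom}(iii) yield
\[
|rU_r(x,\eta)-\vr_*|\le r^2\int_0^\infty e^{-rt}|S(t)|\,dt+Cr\le(1+2\|\ell\|_\infty)\eps_1+Cs.
\]
Choosing $\eps_1$ small in terms of $\eps'$ proves \eqref{rare}.

\subsection{Proof of (iv)}
Openness was shown after \eqref{Sigma}. By Proposition \ref{prop:dom}(v), passing to $(f^\xi,F)$ does not change $\calB$ or $\omega$. It replaces $\Sigma(\eta)$ by
\[
\Sigma(\eta)+\Sigma_1(\eta)\cdot\xi,\qquad\Sigma_1(\eta):=\int_0^\infty R(\phi_t\eta)^\top\omega(t)\,dt.
\]
The set $\{\Sigma_1=0\}$ is relatively closed in $\calB$. The point $\phi_s\eta$ belongs to it exactly when $\int_s^\infty R(\phi_t\eta)^\top\omega(t)\,dt=0$. Since $R$ is invertible, the derivative of this integral in $s$ never vanishes. So the set meets each orbit at isolated times only. By Fubini's theorem in flow boxes, it has volume zero.

For every other $\eta\in\calB$, the vectors $\xi$ with $\Sigma(\eta)+\Sigma_1(\eta)\cdot\xi=0$ form a hyperplane. Fubini's theorem in $(\eta,\xi)$ completes the proof.\qed

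\section{Proof of Proposition \ref{prop:ex}}\label{sec:ex}

A change of time unit multiplies $[\al,\au]$ by a positive constant and preserves all the required properties. So we may assume that $\al<1/d<\au$. Fix $\kappa,\beta>0$ with
\[
[1/d-2\kappa,\,1/d+2\kappa]\subset(\al,\au),\qquad\beta<\min\{1/10,\ \al\kappa/2\}.
\]
We will then choose a small $\eps>0$, and finally a small $\delta>0$. These two parameters are local to this section.

\subsection{The limit flow}
We first construct a smooth field $g$ on $\R^3$ that has the recurrent set of a Plykin type field and satisfies $g(z)=-z$ for $|z|\ge1$.

Start from the field $(w,s)\mapsto((1-|w|^2+i)w,-s)$ on $\mathbb C\times\R$. Its chain recurrent set consists of a saddle at the origin and an attracting circle. Let $T_0$ be its return map on a small transversal disc $D$ with $T_0(D)\subset\operatorname{int}D$. Choose a disc $D'\subset\operatorname{int}D$ whose interior contains $T_0(D)$.

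Plykin \cite{Ply}, see also \cite[Section 17.2]{KH}, constructed a smooth orientation preserving embedding $T_1$ of a disc into its interior. Its chain recurrent set consists of finitely many periodic sources and a transitive hyperbolic attractor with a one-dimensional unstable bundle. After a conjugation, $T_1$ is defined on $D'$ and maps it into the interior of $T_0(D)$.

Any two orientation preserving embeddings of $D'$ in $\operatorname{int}D$ are ambient isotopic. So $T_0^{-1}T_1$ extends to the endpoint of a compactly supported isotopy of $\operatorname{int}D$. Insert this isotopy along the flow lines that leave $D$. The new return map sends $D$ into $D'$ and equals $T_1$ on $D'$. The field points into every sphere $|z|=\text{const}\ge2$. Interpolating with $-z$ in that region and rescaling space gives $g$.

Next, let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
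\[
\chi(z):=\eps+(1-\eps)\chi_0(\eps\log|z|).
\]
Identify $\calM$ isometrically with $\R^3\times\R^{d-4}$. With $\pi:=\vec1/d$, define
\[
\hat b(z_1,z_2):=(\chi(z_1)g(z_1),-z_2),\qquad b(\eta):=\delta\,\hat b\big((\eta-\pi)/\delta\big).
\]
On the unit ball, $\chi=\eps$. Outside it, $g(z)=-z$ and $|z||D\chi|+|z|^2|D^2\chi|\le C\eps$. Therefore, uniformly in $\eta$ and $\delta$,
\begin{equation}\label{slow}
Db=-S+O(\eps),\qquad D^2b[b,\cdot]=O(\eps),\qquad S:=\operatorname{diag}(\chi I_3,I_{d-4}).
\end{equation}
The functions $\hat b(z)+z$ and $D\hat b(z)\hat b(z)-z$ depend only on $z_1$ and vanish for large $|z_1|$. So for fixed $\eps$,
\begin{equation}\label{far}
b(\eta)=-(\eta-\pi)+O(\delta),\qquad Db(\eta)b(\eta)=\eta-\pi+O(\delta).
\end{equation}
For small $\delta$, the field $b$ points into $\calP$. It is the product of a time change of $g$ with a linear contraction, so it is of Plykin type.

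\subsection{The game}
Since $d-4\ge3$, there is a coordinate projection $J:\R^{d-4}\to\R^3$ with $JJ^\top=I$. Define operators on $\calM$ by
\[
K(m_1,m_2):=\beta(Jm_2,-J^\top m_1),\qquad A:=-I+\tfrac12K .
\]
Then $A-A^\top=K$ and $A^\top A=I-K^2/4$. With $e_x$ the standard basis vectors, set
\begin{gather*}
q_x:=A(e_x-\pi),\qquad f(x,a):=\tfrac12|a-q_x|^2,\\
F(\cdot,\eta):=-A^\top A(\eta-\pi)+(Db(\eta)-K)b(\eta).
\end{gather*}

For $y\ne x$ we have $|(q_x)_y-1/d|\le\beta/2$. So for $v\in\calK$, the unconstrained minimizer $q_x-v$ lies in the relative interior of $\A_x$. Consequently $H(x,v)=q_x\cdot v-|v|^2/2$ on $\calK$, and
\[
Z(\eta,v)=\big(A(\eta-\pi)-v,\ -A^\top v-F(\cdot,\eta)\big).
\]
By \eqref{far}, $F=(K+K^2/4)(\eta-\pi)+O(\delta)$. For small $\delta$ this gives $\Theta\le4\beta<2\al\kappa$. Thus ($D_1$) holds.

Put $V(\eta):=A(\eta-\pi)-b(\eta)=\frac12K(\eta-\pi)+O(\delta)$. It takes values in $\calK$, and $F=-A^\top V-DV\,b$. So whenever $\dot\mu=b(\mu)$, the pair $(\mu,V(\mu))$ is a bounded solution of \eqref{red} with $r=0$. Once ($D_2$) is verified, it follows that $V_0=V$ and $b_0=b$.

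By \eqref{slow},
\begin{equation}\label{DF}
DF=-A^\top A+(S+K)S+O(\eps).
\end{equation}
At $\eta=\pi$ we have $\chi=\eps$. There $m\cdot DF\,m\le(-1+O(\eps))|m|^2$ for $m=(m_1,0)$, so $F$ is not monotone.

\subsection{Domination}
The linearized system is $\dot m=Am-v$, $\dot v=-A^\top v-DF\,m$. First omit the $O(\eps)$ term in \eqref{DF}. Eliminating $v$ gives
\[
\ddot m=S^2m+K(\dot m+Sm).
\]
Set $s_1:=(Am-v)_1$ and $s_2:=(Am-v)_2+m_2$. Then $(m_1,m_2,s_1,s_2)$ are linear coordinates on $\calM\times\calM$ that depend only on $\beta$. In these coordinates,
\[
\dot m_1=s_1,\quad\dot m_2=s_2-m_2,\quad\dot s_1=\chi^2m_1+\beta Js_2,\quad\dot s_2=s_2-\beta J^\top(s_1+\chi m_1).
\]
Consider the form
\[
Q_0:=m_1\cdot(s_1-\beta Js_2)-\tfrac{\beta^2}2|m_1|^2+\tfrac12|s_2|^2-\tfrac12|m_2|^2 .
\]
For every $\chi\in[0,1]$, differentiation and Young's inequality give
\begin{align*}
\dot Q_0&=|s_1|^2+(\chi^2+\beta^2\chi)|m_1|^2+|s_2|^2+|m_2|^2-2\beta s_1\cdot Js_2-\beta\chi\,m_1\cdot Js_2-m_2\cdot s_2\\
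&\ge(1-\beta)|s_1|^2+\big(\tfrac12-\beta-\tfrac{\beta^2}4\big)|s_2|^2+\tfrac12|m_2|^2 .
\end{align*}
Young's inequality also gives
\[
Q_0\le-\tfrac{\beta^2}4|m_1|^2+\tfrac2{\beta^2}|s_1|^2+\tfrac52|s_2|^2 .
\]
Take $\lambda:=\beta^2/24$. For $\lambda'\in\{\lambda,3\lambda\}$, the last two displays and $\beta<1/10$ imply
\begin{equation}\label{Q0}
\dot Q_0-2\lambda'Q_0\ge\tfrac{\lambda\beta^2}2|m_1|^2+\tfrac13\big(|m_2|^2+|s_1|^2+|s_2|^2\big).
\end{equation}

We check the signs. When $m=0$, $Q_0=|s_2|^2/2\ge0$. When $v=0$, we have $s_1=-m_1+\frac\beta2Jm_2$ and $s_2=-\frac\beta2J^\top m_1$, so
\[
Q_0=-\big(1-\tfrac{\beta^2}8\big)|m_1|^2+\tfrac\beta2m_1\cdot Jm_2-\tfrac12|m_2|^2,
\]
which is negative definite. Hence $Q:=Q_0+\sigma|v|^2$ has the signs required in ($D_2$) for every $\sigma>0$.

The right side of \eqref{Q0} is positive definite and depends only on $\beta$. It absorbs the contribution of $\sigma|v|^2$ for small $\sigma$, and then the omitted term for small $\eps$. This proves ($D_2$). The form $Q$, the constants $\lambda$ and $c_Q$, and a bound on $|DZ|$ are all independent of $\eps$ and $\delta$.

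\subsection{Invertibility of $R$}
Fix $\eta$, and let $\mu$ be its orbit under $b$. Put $w:=v-DV(\mu)m$. Differentiating the identity $F=-A^\top V-DV\,b$ and using $DV=A-Db$, we rewrite \eqref{xi} as
\[
\dot m=Db(\mu)m-w,\qquad\dot w=\Omega(t)w+\xi,\qquad\Omega(t):=K-Db(\mu(t)).
\]
By \eqref{slow}, $\Omega=K+S+O(\eps)$ and $\dot\Omega=O(\eps)$.

The matrix $K+S$ is invertible for every $\chi\in[0,1]$. Indeed, $(K+S)m=0$ gives $m\cdot Sm=0$, so $m_2=0$, and then $J^\top m_1=0$. Thus $|\Omega^{-1}|\le C$ for small $\eps$, where $C$ does not depend on $\eps$ or $\delta$.

Let $\hat w:=-\Omega^{-1}\xi$. Let $\hat m$ solve $\frac d{dt}\hat m=Db(\mu)\hat m-\hat w$ with $\hat m(0)=0$, and put $\hat v:=\hat w+DV(\mu)\hat m$. Since $m\cdot Db\,m\le C\eps|m|^2$, the pair $(\hat m,\hat v)$ has finite $3\lambda$-norm for small $\eps$. It solves \eqref{xi} with the additional forcing $(0,\frac d{dt}\hat w)$, which is $O(\eps|\xi|)$. Lemma \ref{lem:lin}(b) gives $|v^\xi(0)-\hat w(0)|\le C\eps|\xi|$.

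Since $D_v\Gamma=-I$, formula \eqref{R} yields $R(\eta)=\Omega(0)^{-1}+O(\eps)$ uniformly in $\eta$. As $\Omega$ is uniformly bounded, $R(\eta)$ is invertible for small $\eps$.\qed

\section{Proof of Theorem \ref{thm}}\label{sec:thm}

\subsection{The set $\calU$ and proof of (i) and (ii)}
Take the game of Proposition \ref{prop:ex}. Adding to $F$ a smooth function of $\eta$ alone changes neither $Z$ nor $\Theta$, and adds the same function to $\ell$. We may therefore arrange that:
\begin{itemize}
\item $-1\le\ell\le2$ on $\Lambda$;
\item $\ell=-1$ on one periodic orbit in $\Lambda$, and $\ell=2$ on another;
\item $\ell=4$ at the zero of $b_0$.
\end{itemize}
By Proposition \ref{prop:dom}, (H1) and (H3), this game has an open neighborhood $\calU_0\subset\calG$ in which every game is dominated, $b_0$ is of Plykin type, and $R$ is everywhere invertible. Shrinking $\calU_0$, we also have
\begin{equation}\label{ineq}
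\vr_-<0,\qquad1<\vr_+<5/2,\qquad\ell>7/2\ \text{ at the zero of }b_0 .
\end{equation}

By Proposition \ref{prop:chaos}(iv), $\vol(\calD)$ is a lower semicontinuous function on $\calU_0$ that equals $1$ on a dense set. Hence
\[
\calU:=\{(f,F)\in\calU_0:\vol(\calD)>1-\eps\}
\]
is open and dense in $\calU_0$, and the games with $\vol(\calD)=1$ form a dense $G_\delta$ subset of it.

The set $\calU$ contains a game $(f^\xi,F)$ in which $f^\xi$ is quadratic. Polynomials are dense in $C^2(\calP)$, so it also contains one in which $F$ is polynomial. Uniqueness of equilibria is Proposition \ref{prop:dom}(i). Assertions (i) and (ii) follow from Proposition \ref{prop:chaos}.

\subsection{Proof of (iii)}
Solutions of \eqref{MFG0} correspond to constant solutions of \eqref{red} with $r=0$. By Proposition \ref{prop:dom}, they are therefore the triples $(\ell(\bar\mu),V_0(\bar\mu),\bar\mu)$ with $b_0(\bar\mu)=0$. A field of Plykin type has exactly one zero, and \eqref{ineq} gives $\bar\vr>\vr_++1$.

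\subsection{Proof of (iv)}
By Proposition \ref{prop:dom}(iv), a $C^1$ solution of \eqref{ME} would give a function $W$ with $b_0\cdot\nabla W=\vr-\ell$. Integrating this identity gives $\int\ell\,d\nu=\vr$ for every invariant probability measure $\nu$. This contradicts $\vr_-<\vr_+$.\qed

\end{document}
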